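\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\one}{\mathds{1}}
\newcommand{\di}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{\LARGE\bf What One Equilibrium Reveals About Payoffs\\ in Large Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner records the $N$ actions at one Nash equilibrium of a game whose network is sampled from a known dense graphon, but sees none of the links. We determine which payoff parameters can be learned, for general smooth best responses. Our main result is that the joint law of all recorded actions is mutually contiguous with that of $N$ independent Gaussian variables. This holds once the measurement error exceeds a multiple of $\sqrt{\log N}/N$ and, under an arithmetic condition, for errors as small as $\exp(-N^{1/20})$. In this range, consistent estimation is possible exactly when the parameter is determined by the graphon equilibrium together with the slopes of the best responses. These two functions are learned at the optimal rates $1/N$ and $1/\sqrt N$. In particular, linear quadratic games are identifiable even when their graphon limit is not. On Erd\H{o}s--R\'enyi networks, we show that more precise records retain a trace of the integer degrees, which yields the rate $1/N$ for the peer effect.
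\end{abstract}

\section{INTRODUCTION}

Subsidies, prices and other interventions in a networked population act partly through peer effects, so a planner must learn the agents' payoffs before designing them. With known links, this is a classical identification problem \cite{manski,bramoulle}. In a large population, however, the planner may have only one observed equilibrium and a statistical description of who tends to interact with whom.

Graphon games \cite{parise} suggest a way to use these data: choose the parameter whose infinite population equilibrium is closest to the observed one. Al Taha and Parise \cite{altaha} study the resulting optimization problem and verify, for several linear quadratic (LQ) games, an identifiability condition under which this estimator is consistent. The condition requires the graphon equilibrium to determine the parameter. They show that it fails for the homogeneous LQ game on an Erd\H{o}s--R\'enyi network, and they leave nonlinear games open. The underlying statistical question also remains: what can \emph{any} procedure learn from one equilibrium, and how accurately? The difficulty is that the likelihood is a sum over $2^{N(N-1)/2}$ networks, each entering through a nonlinear fixed point.

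We answer this question for graphons bounded away from zero and one, with three results. First, the entire vector of recorded actions is mutually contiguous with a vector of independent Gaussians whose means and variances are explicit (Theorem~\ref{thm:main}). Every estimator therefore has the same rate in the game as in a Gaussian regression. Second, we obtain a necessary and sufficient condition for identifiability, and an estimator with optimal rates (Theorem~\ref{thm:est}). One equilibrium reveals the level and the slope of the best responses at the graphon equilibrium, and no other feature can be estimated consistently. The condition of \cite{altaha} is thus not necessary. When it does hold, the optimal rate is $1/N$, although the sampled equilibrium fluctuates on the scale $1/\sqrt N$. Third, on Erd\H{o}s--R\'enyi networks the Gaussian description breaks down for precise records, and the parameters can again be estimated at rate $1/N$ (Theorem~\ref{thm:er}).

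Estimation without link data has mostly been studied in linear models, using covariates and a known link distribution \cite{boucher}, many groups \cite{lewbel}, or panels \cite{depaula}. Weak identification on large observed networks is analyzed in \cite{hayes,wang}. The idea that the variance of outcomes carries information on social interactions is due to \cite{glaeser,graham}. The closest limit theorem that we know is that of Li and Lunde \cite{lilunde}, who prove asymptotic normality of sample means for linear autoregressions on sparse graphons. Lower bounds for estimation require control of all statistics at once.

Our proof uses exponential tilting and Fourier inversion as in the enumeration of graphs by degree sequence \cite{mckay,barvinok}, and Theorem~\ref{thm:main} is an analogue of the comparison of degrees with binomial variables in \cite{mckay2}. Here the degrees are weighted by real numbers that themselves depend on the graph. We handle these weights through a rigidity lemma, together with the device of Rudelson and Vershynin \cite{rv} of sorting vectors by the first scale at which they show arithmetic structure.

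Section~\ref{sec:recap} recalls the games and Section~\ref{sec:problem} sets up the estimation problem. Section~\ref{sec:main} contains the general results, which Section~\ref{sec:ex} applies to specific games. Auxiliary lemmas and the remaining proofs are in the Appendix.

\textit{Notation:} The Euclidean and operator norms are $\|\cdot\|$, the $\ell^p$ norms are $\|\cdot\|_p$, and $\|\cdot\|_F$ is the Frobenius norm. Products, powers and functions of vectors act entrywise. We write $\di{x}$ for the distance from $x$ to $\mathbb Z$ and $\ee(x):=\exp(2\pi\mathrm i x)$. The vector $\xi$ is standard Gaussian in $\R^N$ and independent of the network. Constants $c,C>0$ do not depend on $N$ and may change between lines, $\asymp$ is equality up to such factors, and ``whp'' means with probability tending to one. Two sequences of laws are \emph{mutually contiguous} if the same sequences of events hold whp under both. This is the case if their Kullback--Leibler (KL) divergences are bounded in both orders. Contiguity preserves $O_P$ and $o_P$ bounds.

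\section{Recap on Graphon Games and Sampled Networks}\label{sec:recap}

\subsection{Graphon games}

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, with integral operator $\mathbb W$. Agent $x\in[0,1]$ chooses an action in a compact interval $\mathcal S$ and has payoff $U(s,z,\theta_\eta(x))$, where $z$ is the local aggregate. The unknown parameter $\eta$ lies in a compact convex set $\Xi\subset\R^n$. Payoffs matter only through the best response
\[
b_\eta(x,z):=\arg\max_{s\in\mathcal S}U(s,z,\theta_\eta(x)),
\]
which we take to be single valued and measurable. The graphon equilibrium, its aggregate and its \emph{slope} are given by
\begin{gather*}
\bar s_\eta(x)=b_\eta(x,\bar z_\eta(x)),\qquad \bar z_\eta=\mathbb W\bar s_\eta,\\
\bar\beta_\eta(x):=\partial_z b_\eta(x,\bar z_\eta(x)).
\end{gather*}

\begin{assumption}[Regularity]\label{a:reg}
There are $\epsilon,\ell>0$ and an interval $\mathcal Z$ such that, for all $\eta$ and $x$:

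(i) $\epsilon\le W\le1-\epsilon$;

(ii) $b_\eta(x,\cdot)$ is $\ell$-Lipschitz and $\ell\lambda_{\max}(\mathbb W)<1$;

(iii) $\bar s_\eta(x)\ge\epsilon$, $|\bar\beta_\eta(x)|\ge\epsilon$ and $\bar z_\eta(x)\pm\epsilon\in\mathcal Z$;

(iv) $b$ is $C^3$ in $(\eta,z)$ on $\Xi\times\mathcal Z$, with derivatives bounded uniformly in $x$.
\end{assumption}

Part (ii) is the contraction condition of \cite{parise,altaha} and makes $\bar s_\eta$ unique. Both complements and substitutes are allowed.

\subsection{Sampled network games}

Draw independent uniform labels $t=(t_1,\dots,t_N)$ and put $\bar P_{ij}:=W(t_i,t_j)$ for $i\ne j$ and $\bar P_{ii}:=0$. The adjacency matrix $P$ is symmetric, with independent Bernoulli$(\bar P_{ij})$ entries above the diagonal and zeros on it. Set
\[
A:=P-\bar P,\qquad w_{ij}:=\bar P_{ij}(1-\bar P_{ij}).
\]
With $b_i:=b_\eta(t_i,\cdot)$, the equilibria $s$ on $P$ and $m$ on $\bar P$ solve
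\[
s=b(Ps/N),\qquad m=b(a),\qquad a:=\bar Pm/N.
\]
Let $\beta_i:=b_i'(a_i)$. Our main theorem is conditional on the labels and needs no parametric form.

\begin{definition}[Regular sequence]
A sequence of deterministic pairs $(b,\bar P)$, with $N\to\infty$, is \emph{regular} if there are $\epsilon,\ell>0$ such that: $\epsilon\le\bar P_{ij}\le1-\epsilon$ for $i\ne j$; each $b_i$ is $\ell$-Lipschitz; $\ell\|\bar P\|/N\le1-\epsilon$; $\epsilon\le m_i\le1/\epsilon$; $|\beta_i|\ge\epsilon$; and $b_i$ is $C^3$ on $[a_i-\epsilon,a_i+\epsilon]$ with derivatives bounded by $1/\epsilon$.
\end{definition}

We use the standard bound $\mathbb P(\|A\|>C\sqrt N+r)\le Ce^{-cr^2}$ \cite[Cor.~4.4.8]{vershynin}. It shows that
\[
\mathcal E:=\{\ell\|P\|/N\le1-\epsilon/2\}
\]
fails with probability $O(e^{-cN^2})$. On $\mathcal E$ the equilibrium $s$ is unique. Off $\mathcal E$ it may be selected arbitrarily.

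\section{The estimation problem}\label{sec:problem}

The planner knows $W$ and the labels, and records
\begin{equation}\label{eq:data}
y=s+\sigma\xi ,
\end{equation}
where $s$ is generated by the true parameter $\bar\eta$ and the precision $\sigma=\sigma_N\ge0$ is known. The setting of \cite{altaha} is $\sigma=0$, which our upper bounds cover. The identifiability condition used there is
\begin{equation}\label{eq:old}
\|\eta-\bar\eta\|\le L_{\bar\eta}\|\bar s_\eta-\bar s_{\bar\eta}\|_{L^2}\quad\text{for all }\eta\in\Xi .
\end{equation}
We will show that the distance that governs estimation is
\[
d_N(\bar\eta,\eta):=N\|\bar s_\eta-\bar s_{\bar\eta}\|_{L^2}+\sqrt N\|\bar\beta_\eta-\bar\beta_{\bar\eta}\|_{L^2}.
\]
It can be evaluated without solving the game at $\eta$. Let $f:=b_\eta-b_{\bar\eta}$ and $F_k(x):=\partial_z^kf(x,\bar z_{\bar\eta}(x))$ for $k=0,1$. The function $\bar s_\eta-\bar s_{\bar\eta}-F_0$ has norm at most $\ell\lambda_{\max}(\mathbb W)\|\bar s_\eta-\bar s_{\bar\eta}\|_{L^2}$, and $|\bar\beta_\eta-\bar\beta_{\bar\eta}-F_1|\le C|\bar z_\eta-\bar z_{\bar\eta}|$. Hence, for all $N\ge1$,
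\begin{equation}\label{eq:dF}
d_N(\bar\eta,\eta)\asymp N\|F_0\|_{L^2}+\sqrt N\|F_1\|_{L^2},
\end{equation}
and $\|\bar s_\eta-\bar s_{\bar\eta}\|_{L^2}\asymp\|F_0\|_{L^2}$.

Let $\cP_N$ be the law of $y$ given the labels. We compare it with the product law
\[
\cQ_N:=\bigotimes_{i=1}^N\mathcal N(m_i,v_i),\quad
v_i:=\frac{\beta_i^2}{N^2}\sum_jw_{ij}m_j^2+\sigma^2 .
\]
One link moves an action by order $1/N$. For records finer than this, it matters whether the actions lie near a lattice.

\begin{definition}[Aperiodicity]
Given $\epsilon$, a vector $y\in\R^N$ is \emph{$(\alpha,\Lambda)$-aperiodic} if, for every $\lambda\in[\epsilon/8,\Lambda]$, at least $\epsilon N$ indices $j$ satisfy $\di{\lambda y_j}\ge\alpha$. A function $\bar s$ is \emph{aperiodic} if there is $c>0$ such that, for every $\lambda>0$, the set $\{x:\di{\lambda\bar s(x)}\ge c\min(\lambda,\lambda^{-0.52})\}$ has measure at least $c$.
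\end{definition}

\begin{proposition}\label{prop:aper}
Under Assumption~\ref{a:reg}, $\bar s_\eta$ is aperiodic if its distribution has a nonzero absolutely continuous part. It is also aperiodic if its distribution has three atoms $s_1,s_2,s_3$ with $(s_2/s_1,s_3/s_1)$ outside a fixed Lebesgue null set.
\end{proposition}

\section{The information in one equilibrium}\label{sec:main}

\subsection{Comparison with independent Gaussians}

\begin{theorem}\label{thm:main}
There is $C_0=C_0(\epsilon,\ell)$ such that, for every regular sequence, $\cP_N$ and $\cQ_N$ are mutually contiguous if either

(i) $\sigma\ge C_0\sqrt{\log N}/N$, or

(ii) $\sigma\ge\exp(-N^{1/20})$ and $m$ is $(N^{-1/6},N^{0.31})$-aperiodic.
\end{theorem}

\begin{remark}
The threshold in (i) is sharp up to the constant, by Theorem~\ref{thm:er}. The exponents in (ii) are not optimized, but some lower bound on $\sigma$ is needed. Indeed, $y$ lies whp in one of at most $2^{N^2/2}$ fixed balls of radius $2\sigma\sqrt N$, each of $\cQ_N$-measure at most $(C\sigma\sqrt N)^N$. So contiguity fails for $\sigma\le2^{-N}$.
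\end{remark}

\begin{proof}
1) \emph{Reductions.} Adding independent Gaussian noise raises $\sigma$ in both laws and preserves contiguity, so we assume $\sigma\le N^{-1/2}$. Next, multiply the nonlinear part $b_i(z)-m_i-\beta_i(z-a_i)$ of $b_i$ by a smooth cutoff, of small fixed width, that equals one near $a_i$. This leaves $m,\beta,v$ unchanged, and the hypotheses still hold for large $N$ after halving $\epsilon$ and slightly increasing $\ell$. By Lemma~\ref{lem:fluct}, $s$ is unchanged whp. We may thus assume that $b_i$ has an inverse $g_i$ on $\R$, with three bounded derivatives and $|\beta_ig_i'-1|\le\epsilon/4$.

2) \emph{Moving the noise into the aggregates.} Put $\tau_i:=N\sigma/\beta_i$ and $\tau_*:=\min_i|\tau_i|$. On $\mathcal E$, let $y'$ be the unique solution of
\begin{equation}\label{eq:aux}
Ng(y')=Py'+\tau\xi ,
\end{equation}
and let $\cP'_N$ be its law (with $y':=m$ off $\mathcal E$). Then $y'=s+\sigma\Gamma^{-1}(\xi)$, where
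\begin{align*}
\Gamma(x)&:=\tau^{-1}\big(Ng(s+\sigma x)-P(s+\sigma x)\big),\\
D\Gamma(x)&=\diag\big(\beta g'(s+\sigma x)\big)-\diag(\beta)P/N .
\end{align*}
We have $\Gamma(0)=0$ and $\|D\Gamma-I\|\le1-\epsilon/4$. Since $\beta_ig_i'(m_i)=1$ and $\|P\|_F\le N$,
\begin{align*}
\|D\Gamma(x)-I\|_F&\le C(1+\|s-m\|+\sigma\|x\|),\\
\E\big[\|\Gamma(\xi)-\xi\|^2\mid P\big]&\le C(1+\|s-m\|^2).
\end{align*}
As $\|s-m\|=O_P(1)$, Lemma~\ref{lem:transport}, applied given $P$, shows that $\cP_N$ and $\cP_N'$ are mutually contiguous. In particular, the bounds of Lemma~\ref{lem:fluct} on $\delta:=y-m$ hold under $\cP_N'$.

3) \emph{The density.} For a \emph{fixed} vector $y$, let $f_y$ be the density of $Z:=Py+\tau\xi$. By a change of variables in \eqref{eq:aux}, the part of $\cP'_N$ coming from $\mathcal E$ has density
\[
p(y)=\E\big[1_{\mathcal E}\,|\det(N\diag g'(y)-P)|\,\phi(Ng(y)-Py)\big],
\]
where $\phi$ is the density of $\tau\xi$. On $\mathcal E$, the matrix $\diag(g'(y))^{-1}P/N$ has zero trace, bounded Frobenius norm and norm at most $1-\epsilon/2$. By \eqref{eq:logdet},
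\begin{equation}\label{eq:dens}
p(y)\asymp\prod_iN|g_i'(y_i)|\cdot\Big(f_y(Ng(y))-O(e^{-cN^2}\tau_*^{-N})\Big).
\end{equation}

We evaluate $f_y$ by tilting. Put
\[
T_i:=\sum_jw_{ij}m_j^2+\tau_i^2=\frac{N^2v_i}{\beta_i^2},\qquad h_i:=\frac{N\delta_i}{\beta_iT_i}.
\]
Then $T_i\asymp N$ and $T_ih_i^2=\delta_i^2/v_i$. Let $X:=Ng(y)-\bar Py$ and $\Psi:=\log\E\exp(h^\top(Ay+\tau\xi))$. We have
\begin{equation}\label{eq:tilt}
f_y(Ng(y))=\exp(\Psi-h^\top X)\,\tilde f_y(Ng(y)),
\end{equation}
where $\tilde f_y$ is the density of $Z$ after tilting by $\exp(h^\top Z)$. The tilt keeps all variables independent. It shifts the noise by $\tau^2h$ and adds $\vartheta_{ij}:=h_iy_j+h_jy_i$ to the log odds of link $ij$.

4) \emph{Size of the terms.} We now evaluate these functions of $y$ at a random $y$ drawn from either $\cP_N'$ or $\cQ_N$. Below, $c_i$ denotes bounded deterministic coefficients that may change between occurrences; for instance $h_i=c_i\delta_i$. Call a vector \emph{small} if its norm is $O_P(\sqrt N)$. By Lemma~\ref{lem:fluct}, $N\delta^2$ is small. So are $M(y^k-m^k)$ and $M(y^kh)$, for fixed $k$ and any deterministic matrix $M$ with bounded entries. Also $\sum_ih_i^2|r_i|\le\|h\|_4^2\|r\|=O_P(1)$ for small $r$.

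Taylor's formula gives
\[
X_i=T_ih_i+Nc_i\delta_i^2+O(N|\delta_i|^3)-(\bar P\delta)_i .
\]
So $X-Th$ is small and, by Lemma~\ref{lem:fluct},
\begin{equation}\label{eq:hX}
h^\top X=\textstyle\sum_i\delta_i^2/v_i+O_P(1).
\end{equation}
If $\kappa_{ij}$ is the third cumulant of $P_{ij}$, then
\begin{align*}
\Psi={}&\tfrac12\textstyle\sum_ih_i^2\big(T_i+[w(y^2-m^2)]_i\big)+\tfrac12(yh)^\top w(yh)\\
&+\tfrac16\textstyle\sum_ih_i^3[\kappa y^3]_i+\tfrac12\sum_ih_i^2y_i[\kappa(y^2h)]_i\\
&+O(N\|h\|_4^4).
\end{align*}
Here $\|yh-mh\|=O_P(N^{-1/2})$, and $\kappa y^3$ is $(Nc_i)_i$ plus a small vector. Lemma~\ref{lem:fluct} therefore gives
\begin{equation}\label{eq:Psi}
\Psi=\tfrac12\textstyle\sum_i\delta_i^2/v_i+O_P(1).
\end{equation}

After tilting, link $ij$ has mean $\bar P_{ij}+w_{ij}\vartheta_{ij}+O(\vartheta_{ij}^2)$ and variance $w_{ij}+\kappa_{ij}\vartheta_{ij}+O(\vartheta_{ij}^2)$. Summing over $j$, the tilted mean of $Z$ is $\bar Py+Th$ plus a small vector, so it is within $O_P(\sqrt N)$ of $Ng(y)$. The tilted variances $D_i$ of $Z_i$ satisfy $D_i/T_i=1+c_i\delta_i+r_i/N$ with $r$ small, so $\sum_i\log(D_i/T_i)=O_P(1)$. Lemma~\ref{lem:llt} applies whp to the tilted law: in case (i) because $C_0$ is large, and in case (ii) by Lemma~\ref{lem:aper}. It yields
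\[
\tilde f_y(Ng(y))=e^{O_P(1)}\textstyle\prod_i(2\pi T_i)^{-1/2}.
\]
Finally, $\sum_i\log(\beta_ig_i'(y_i))=\sum_ic_i\delta_i+O(\|\delta\|^2)=O_P(1)$.

These estimates show that $f_y(Ng(y))\ge e^{-CN\log N}$ whp, so the error term in \eqref{eq:dens} is negligible. Combining \eqref{eq:dens}--\eqref{eq:Psi}, we get
\[
p(y)=e^{O_P(1)}\prod_i(2\pi v_i)^{-1/2}e^{-\delta_i^2/(2v_i)}.
\]
The product is the density of $\cQ_N$. The log likelihood ratio is thus tight under both $\cP_N'$ and $\cQ_N$, which implies mutual contiguity.
\end{proof}

\subsection{Identifiability and optimal rates}

Theorem~\ref{thm:main} suggests maximizing the Gaussian likelihood. If $\sigma<N^{-3/4}$, first add independent noise to raise $\sigma$ to $N^{-3/4}$. Put
\[
\Phi(\eta):=(\sqrt Nm_\eta,\beta_\eta),\qquad\rho(\eta,\eta'):=\|\Phi(\eta)-\Phi(\eta')\|,
\]
and let $\Xi_N$ be a maximal subset of $\Xi$ whose points are at $\rho$-distance at least one from each other. With $q_\eta$ the density of $\cQ_N$ at parameter $\eta$, define
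\[
\hat\eta\in\arg\max_{\eta\in\Xi_N}q_\eta(y).
\]

\begin{theorem}\label{thm:est}
Let Assumption~\ref{a:reg} hold and $0\le\sigma\le N^{-1/2}$.
\begin{enumerate}
\item If $(\bar s_\eta,\bar\beta_\eta)\ne(\bar s_{\bar\eta},\bar\beta_{\bar\eta})$ in $L^2$ for every $\eta\ne\bar\eta$, then $\hat\eta\to\bar\eta$ in probability.
\item If, for some $L_{\bar\eta}$,
\begin{equation}\label{eq:new}
\|\eta-\bar\eta\|\le L_{\bar\eta}\,d_1(\bar\eta,\eta)\quad\text{for all }\eta\in\Xi,
\end{equation}
then $d_N(\bar\eta,\hat\eta)=O_P(1)$. Thus $\|\hat\eta-\bar\eta\|$ is $O_P(N^{-1/2})$ under \eqref{eq:new} and $O_P(1/N)$ under \eqref{eq:old}.
\item Suppose that $\sigma\ge C_0\sqrt{\log N}/N$ with $C_0$ large enough, or that $\sigma\ge\exp(-N^{1/20})$ and $\bar s_{\bar\eta}$ is aperiodic. If $\eta_N\in\Xi$ and $d_N(\bar\eta,\eta_N)=O(1)$, then the laws of $(t,y)$ under $\bar\eta$ and $\eta_N$ are mutually contiguous.
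\end{enumerate}
\end{theorem}

Part 3 is the converse of the other two. If two parameters share $(\bar s,\bar\beta)$, no estimator is consistent at both. No estimator has error $o_P(1/N)$ at both $\bar\eta$ and $\bar\eta+u/N$, for $u\neq0$. If the derivative of $\bar s_\eta$ at $\bar\eta$ in the direction $u$ vanishes, none has error $o_P(N^{-1/2})$ at both $\bar\eta$ and $\bar\eta+u/\sqrt N$.

The identified pair is also what a planner needs for small interventions. Shifting the best responses by a function $\chi$ moves the graphon equilibrium by $(\mathbb I-\bar\beta_\eta\mathbb W)^{-1}\chi$ to first order, where $\mathbb I$ is the identity.

\section{Identifiability in Specific Games}\label{sec:ex}

Throughout this section Assumption~\ref{a:reg} holds, $\bar\eta$ is interior to $\Xi$, and best responses are specified for $z\in\mathcal Z$.

\subsection{LQ and polynomial games}

\begin{proposition}[Homogeneous parameters]\label{prop:poly}
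Let $b_\eta(x,z)=\eta_1+\eta_2z+\dots+\eta_nz^{n-1}$, and let $q\le\infty$ be the number of points in the essential range of $\bar z_{\bar\eta}$. Then \eqref{eq:old} holds if and only if $q\ge n$, and \eqref{eq:new} holds if and only if $2q\ge n$. If $2q<n$, another parameter has the same pair $(\bar s,\bar\beta)$.
\end{proposition}

One equilibrium therefore identifies twice as many coefficients as its graphon limit. The homogeneous LQ game ($n=2$) is always identifiable.

\begin{proposition}[Heterogeneous parameters]\label{prop:het}
Partition $[0,1]$ into communities $\mathcal C_1,\dots,\mathcal C_K$ of positive measure, and let $b_\eta(x,z)=\eta_{k1}+\eta_{k2}z$ on $\mathcal C_k$, with all $2K$ coefficients unknown. Then \eqref{eq:new} holds. If $W$ is a block model on these communities, \eqref{eq:old} fails.
\end{proposition}

For comparison, the block model result of \cite{altaha} takes the intercepts to be known and equal.

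\subsection{Erd\H{o}s--R\'enyi networks with precise records}

Let $W\equiv p$ and $b_\eta(x,z)=\eta_1+\eta_2z$ with $\bar\eta_2>0$. This is the non-identifiable example of \cite{altaha}. By Theorem~\ref{thm:est}, its optimal rate is $N^{-1/2}$ when $C_0\sqrt{\log N}/N\le\sigma\le N^{-1/2}$.

Here $\bar s_{\bar\eta}$ is constant, so it is not aperiodic. Each action is approximately an affine function of the agent's degree. Indirect effects blur this lattice, but only by an amount comparable to its spacing, and a periodogram can still detect it. Let $y_{\rm av}$ be the mean of the $y_i$ and define
\begin{gather*}
\tilde\omega:=N\sqrt{p(1-p)}\big/\|y-y_{\rm av}\one\|,\\
\check\omega\in\arg\max_{|\omega-\tilde\omega|\le\sqrt N\log N}\Big|\sum_i\ee(\omega y_i)\Big|,\\
\check\eta_2:=N/(\check\omega\,y_{\rm av}),\qquad\check\eta_1:=y_{\rm av}(1-p\check\eta_2).
\end{gather*}

\begin{theorem}\label{thm:er}
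In this game the following hold.
\begin{enumerate}
\item If $0\le\sigma\le C/N$, then $\|\check\eta-\bar\eta\|=O_P(1/N)$.
\item If $\sigma\asymp1/N$, this rate is optimal even for a planner who observes $P$: there are $\eta_N$ with $\|\eta_N-\bar\eta\|\asymp1/N$ such that the laws of $(P,y)$ under $\bar\eta$ and $\eta_N$ are mutually contiguous.
\item If $\sigma\le c\sqrt{\log N}/N$ with $c$ small enough, then $\cP_N$ and $\cQ_N$ are asymptotically singular.
\end{enumerate}
\end{theorem}

\section{Conclusions}

The sampling fluctuations that the graphon limit discards reveal the slopes of the best responses. Apart from arithmetic effects, they reveal nothing more that can be estimated consistently. Our results assume a known graphon bounded away from zero and one, and payoff heterogeneity that is a function of the observed labels. Sparse networks, efficiency constants, and precisions between $2^{-N}$ and $\exp(-N^{1/20})$ remain open. So do lower bounds for $\sigma\ll1/N$ without aperiodicity, which includes block models with two communities.

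\section*{APPENDIX}

\subsection{Auxiliary lemmas}

If $\|B\|<1$, then $|\tr B^k|\le\|B\|_F^2\|B\|^{k-2}$ for $k\ge2$. Hence
\begin{equation}\label{eq:logdet}
|\log\det(I+B)-\tr B|\le\|B\|_F^2/(1-\|B\|).
\end{equation}

\begin{lemma}\label{lem:fluct}
For a regular sequence, $\|s-m\|$ and $\|Ps/N-a\|$ are $O_P(1)$, $\|Ps/N-a\|_\infty=o_P(1)$, and
\begin{equation}\label{eq:lin}
\|s-m-\beta Am/N\|=O_P(N^{-1/2}).
\end{equation}
Let $\sigma\le N^{-1/2}$ and $\delta=y-m$. Under both $\cP_N$ and $\cQ_N$, we have $\|\delta\|_\infty\le N^{-1/2}\log N$ whp. Moreover, for deterministic bounded arrays $(c_i)$ and $(M_{ij})$, the following are $O_P(1)$:
\begin{gather*}
\|\delta\|,\qquad\sqrt N\|\delta\|_4^2,\qquad\|M\delta\|/\sqrt N,\\
\textstyle\sum_ic_i\delta_i,\qquad\delta^\top M\delta,\qquad N\sum_ic_i\delta_i^3 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\delta^\circ:=\beta Am/N+\sigma\xi$ under $\cP_N$ and $\delta^\circ:=\delta$ under $\cQ_N$. In both cases $\sqrt N\delta^\circ$ is the image, under a linear map of bounded norm, of a vector $\chi$ of independent, centered, uniformly subgaussian variables. This gives the bounds on norms and linear forms for $\delta^\circ$.

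Distinct coordinates of $\delta^\circ$ have covariance $O(N^{-2})$, so the quadratic form has bounded mean. Its variance is bounded since $\Var(\chi^\top B\chi)\le C\|B\|_F^2$. The cubic sum has bounded mean since $\E(\delta_i^\circ)^3=O(N^{-2})$. Resampling one link changes it by $O(1/N)$ in $L^2$, and resampling one Gaussian changes it by $O(N^{-1/2})$. Its variance is thus bounded, by the Efron--Stein inequality.

All these bounds survive the addition of a vector $r$ with $\|r\|=O_P(N^{-1/2})$. Indeed $\|M\|\le CN$, and the cubic sum changes by at most $CN\|r\|(\|\delta^\circ\|_4^2+\|r\|^2)$. It remains to prove the first sentence of the lemma.

Let $x:=Ps/N-a=(Am+P(s-m))/N$. On $\mathcal E$, contraction gives $\|s-m\|+\|x\|\le C\|Am\|/N=O_P(1)$. Also $|x_i|\le|(Am)_i|/N+\|s-m\|/\sqrt N$, so $\|x\|_\infty=o_P(1)$ and $\|x^2\|=O_P(N^{-1/2})$. By Taylor's formula, $r:=s-m-\beta Am/N$ satisfies
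\[
r=\beta Pr/N+\beta P(\beta Am/N)/N+O(x^2).
\]
Writing $P=A+\bar P$ and using the bounds above with $\sigma=0$, we get $\|P(\beta Am/N)\|=O_P(\sqrt N)$. Contraction now gives \eqref{eq:lin}.
\end{proof}

The next lemma is a standard Gaussian change of variables.

\begin{lemma}\label{lem:transport}
Let $\Gamma(x)=x+J(x)$ be a $C^1$ map of $\R^N$ with $J(0)=0$, $\|DJ\|\le1-c$, $\|DJ(x)\|_F^2\le R(1+\|x\|^2/N)$ and $\E\|J(\xi)\|^2\le R$. Then both KL divergences between the laws of $\xi$ and $\Gamma^{-1}(\xi)$ are at most $CR$.
\end{lemma}

\begin{proof}
The map $\Gamma$ is a diffeomorphism with $(1/c)$-Lipschitz inverse. By Gaussian integration by parts, the divergence of $\xi$ from $\Gamma^{-1}(\xi)$ equals
\[
\E\big[\tfrac12\|J\|^2+\tr DJ-\log\det(I+DJ)\big](\xi),
\]
which is at most $CR$ by \eqref{eq:logdet}. The reverse divergence equals that of $\xi$ from $\Gamma(\xi)$, so it is given by the same formula for the map $\Gamma^{-1}$. We have $\|\Gamma^{-1}(\xi)-\xi\|\le\|J(\xi)\|/c$ and $\|\Gamma^{-1}(\xi)\|\le\|\xi\|/c$. With $B=DJ(\Gamma^{-1}(\xi))$, the last two terms become $\sum_{k\ge2}(-1)^k(1-1/k)\tr B^k$, which is at most $\|B\|_F^2/c$.
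\end{proof}

\subsection{Auxiliary lemmas for the proof of Theorem~\ref{thm:main}}

In Lemmas~\ref{lem:rigid} and~\ref{lem:llt}, $y\in[\epsilon/2,2/\epsilon]^N$ is fixed and the link probabilities lie in $[\epsilon/2,1-\epsilon/2]$. We assume $\tau_*\le|\tau_i|\le C\tau_*$ and $\exp(-N^{1/20})\le\tau_*\le C\sqrt N$, and take $N$ large. Set
\[
\alpha:=N^{-1/5},\qquad L:=\log N+\log^+(1/\tau_*)\le2N^{1/20}.
\]
For $u\in\R^N$, put
\[
\vartheta_{ij}:=u_iy_j+u_jy_i,\qquad E_i:=\textstyle\sum_{j\ne i}\di{\vartheta_{ij}}^2+\tau_*^2u_i^2 .
\]
The first lemma shows that aperiodicity, a condition on a single frequency, controls all $N$ frequencies $u_i$ together.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\tau_*\le\log N$, and let $y$ be $(\alpha,\Lambda)$-aperiodic with $\Lambda=\sqrt N/\tau_*$. Fix $C_1$. If $E_i\le C_1L$ for all $i$ in a set $S$ with $|S|\ge(1-\epsilon/2)N$, then $\max_{i\in S}|u_i|=O(\gamma)$, where $\gamma:=N^{-0.22}$.
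\end{lemma}

\begin{proof}
For $\epsilon/8\le|\lambda|\le\Lambda$, at least $\epsilon N/2$ indices $j\in S$ have $\di{\lambda y_j}\ge\alpha$. For $|\lambda|\le\epsilon/8$ we have $\di{\lambda y_j}=|\lambda|y_j$. Since $\gamma=o(\alpha)$, it follows that for $|\lambda|\le\Lambda$,
\begin{equation}\label{eq:star}
\textstyle\sum_{j\in S}\di{\lambda y_j}^2=O(\gamma^2N)\ \Longrightarrow\ \lambda=O(\gamma).
\end{equation}

(a) \emph{For each $\omega\in[0,H]$, where $H:=2/\epsilon$, there is $\nu(\omega)\in\mathbb Z^S$ with $\|\nu(\omega)\|_1\le CL/\alpha$ and $|\nu(\omega)^\top y-\omega|\le C/\Lambda$.}

This is a quantitative form of Kronecker's theorem, and we follow its Fourier proof. Let $M:=\lceil1/\alpha\rceil$ and $Y:=\sum_{l=1}^r(k_l-k_l')y_{j_l}$, where $j_l$ is uniform on $S$ and $k_l,k_l'$ are uniform on $\{1,\dots,M\}$, all independent. Then $\E\,\ee(\lambda Y)=\chi(\lambda)^r$, with
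\[
\chi(\lambda):=\frac1{|S|}\sum_{j\in S}\Big(\frac{\sin\pi M\lambda y_j}{M\sin\pi\lambda y_j}\Big)^2\in[0,1].
\]
A summand is at most $1/4$ if $\di{\lambda y_j}\ge\alpha$. So $\chi(\lambda)\le1-3\epsilon/8$ for $2\alpha/\epsilon\le|\lambda|\le\Lambda$. If $r=O(L)$, then also $\chi(\lambda)^r\ge1-CrM^2\lambda^2\ge1/2$ for $|\lambda|\le1/N$.

Fix a nonzero even Schwartz function $\psi_0\ge0$ whose Fourier transform is supported in $[-1,1]$. Put $\psi(x):=(C_*^2-x^2)\psi_0(x)$, with $C_*$ so large that $\hat\psi(0)>0$. Then
\begin{align*}
\Lambda\,\E\psi(\Lambda(Y-\omega))&=\int_{-\Lambda}^{\Lambda}\hat\psi(\lambda/\Lambda)\chi(\lambda)^r\cos(2\pi\lambda\omega)\,d\lambda\\
&\ge c/N-C\Lambda(1-3\epsilon/8)^r,
\end{align*}
because the integrand is nonnegative for $|\lambda|\le2\alpha/\epsilon$. This is positive for some $r=O(L)$. Hence some value of $Y$ is within $C_*/\Lambda$ of $\omega$.

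(b) \emph{If $\nu\in\mathbb Z^S$, $\|\nu\|_1=O(L/\alpha)$ and $\nu^\top y=O(1/\Lambda)$, then $\nu^\top u=O(\gamma)$.}

For $j\in S$ we have $|u_j|\le C\sqrt L/\tau_*$ and
\[
(\nu^\top u)\,y_j=\textstyle\sum_k\nu_k\vartheta_{kj}-(\nu^\top y)\,u_j .
\]
As the $\nu_k$ are integers, the triangle inequality gives
\begin{align*}
\Big(\sum_{j\in S}\di{(\nu^\top u)y_j}^2\Big)^{1/2}&\le C\|\nu\|_1\sqrt L+\frac{C\sqrt{NL}}{\Lambda\tau_*}\\
&\le CN^{0.275}\le\gamma\sqrt N .
\end{align*}
Also $|\nu^\top u|\le CN^{0.275}/\tau_*\le\Lambda$, so \eqref{eq:star} applies.

(c) Let $\varphi(\omega):=\nu(\omega)^\top u-\mu\omega$, with $\mu$ chosen so that $\varphi(H)=0$. Applying (b) to $\nu(\omega)+\nu(\omega')-\nu(\omega+\omega')$ gives
\[
|\varphi(\omega)+\varphi(\omega')-\varphi(\omega+\omega')|\le C\gamma
\]
whenever $\omega+\omega'\le H$. We use the doubling argument of Hyers \cite{hyers}. Let $\varphi^*:=\sup|\varphi|<\infty$. Taking $\omega'=\omega$ gives $|\varphi|\le(\varphi^*+C\gamma)/2$ on $[0,H/2]$. Taking $\omega'=H-\omega$ then gives $|\varphi|\le(\varphi^*+3C\gamma)/2$ on $[0,H]$. So $\varphi^*\le3C\gamma$.

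For $i\in S$, apply (b) to the $i$th unit vector minus $\nu(y_i)$. This gives $u_i=\mu y_i+O(\gamma)$, and hence $\vartheta_{ij}=2\mu y_iy_j+O(\gamma)$ on $S\times S$. For any fixed $i\in S$, the bound $E_i\le C_1L$ now lets us apply \eqref{eq:star} to $\lambda=2\mu y_i$. Thus $\mu=O(\gamma)$, and the claim follows.
\end{proof}

\begin{lemma}[Local limit estimate]\label{lem:llt}
There is a constant $C_2$ with the following property. Suppose that $\tau_*\ge C_2\sqrt{\log N}$ or that $y$ is $(\alpha,\sqrt N/\tau_*)$-aperiodic. Let $f_y$ be the density of $Z=Py+\tau\xi$, and put $D_i:=\Var Z_i$ and $\Pi:=\prod_i(2\pi D_i)^{-1/2}$. Then $f_y\le C\Pi$ everywhere. For each $R$, there is $c_R>0$ such that $f_y(x)\ge c_R\Pi$ whenever $\|x-\E Z\|\le R\sqrt N$ and $N\ge N_0(R)$.
\end{lemma}

\begin{proof}
We have $f_y(x)=\int\E\,\ee(u^\top(Z-x))\,du$. We split the integral at the cube $\mathcal U:=[-u_0,u_0]^N$, with $u_0$ a small constant.

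\emph{Inside the cube.} The covariance matrix $\Sigma$ of $Z$ satisfies $cNI\preceq\Sigma\preceq CNI$, because
\[
\textstyle\sum_{i<j}\vartheta_{ij}^2=\sum_iu_i^2(\|y\|^2-2y_i^2)+(u^\top y)^2 .
\]
Its off-diagonal entries are bounded. With $D=\diag(D_i)$, the matrix $B:=D^{-1/2}\Sigma D^{-1/2}-I$ thus has zero trace, bounded Frobenius norm and eigenvalues at least $c-1$. Hence $\det(I+\varrho B)\asymp1$ for $\varrho=1$ and for some fixed $\varrho>1$. In particular, $\det(2\pi\Sigma)^{-1/2}\asymp\Pi$.

On $\mathcal U$ the integrand is $\exp(-2\pi^2u^\top\Sigma u+\mathrm iF+G)$, where
\begin{align*}
F&=2\pi u^\top(\E Z-x)+\textstyle\sum_{i<j}k_{ij}\vartheta_{ij}^3,\\
G&=G_4+O(N\|u\|_5^5),\qquad G_4=\textstyle\sum_{i<j}k'_{ij}\vartheta_{ij}^4,
\end{align*}
with bounded real coefficients. In particular $|G|\le CN\|u\|_4^4$. Let $\E_*$ denote expectation over $u\sim\mathcal N(0,(4\pi^2\Sigma)^{-1})$. We claim that
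\begin{equation}\label{eq:ui}
\E_*\big[1_{\mathcal U}\,e^{2|G|}\big]\le C .
\end{equation}
By the determinant bounds, the density of this Gaussian relative to $\mathcal N(0,(4\pi^2D)^{-1})$ is bounded in $L^\varrho$. H\"older's inequality therefore reduces \eqref{eq:ui} to a product of $N$ one-dimensional expectations. Each is at most
\[
1+\E\big[CNu_i^4\exp(CNu_0^2u_i^2)\big]=1+O(1/N)
\]
if $u_0$ is small, which proves the claim. So the modulus of the integrand has integral at most $C\Pi$ over $\mathcal U$. The analogous bound holds for the subnetwork on any $N/2$ or more agents.

Now let $\|x-\E Z\|\le R\sqrt N$. We have $\E_*G_4=O(1)$, and the Gaussian Poincar\'e inequality gives $\Var_*G_4=O(1/N)$. Also $u\in\mathcal U$ whp and $N\|u\|_5^5\to0$ in probability. By \eqref{eq:ui},
\[
\E_*[1_{\mathcal U}e^{\mathrm iF+G}]=e^{\E_*G_4}\,\E_*e^{\mathrm iF}+o(1).
\]
The polynomial $F$ is odd. It satisfies $\|\nabla F\|^2\le C(R^2N+N^2\|u\|_4^4)$ and $\|\nabla^2F\|\le CN\|u\|_\infty$. So $\Var_*F\le C_R$. The second order Poincar\'e inequality \cite[Thm.~2.2]{chatterjee} bounds the total variation distance from $F$ to the normal law with the same mean and variance by
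\[
\frac{2\sqrt5\,\|\mathrm{Cov}_*u\|^{3/2}\big(\E_*\|\nabla F\|^4\;\E_*\|\nabla^2F\|^4\big)^{1/4}}{\Var_*F}.
\]
The numerator is at most $C_R\sqrt{\log N/N}$. Hence $\E_*e^{\mathrm iF}=\exp(-\Var_*F/2)+o(1)$, a formula that is trivial when $\Var_*F\le N^{-1/4}$. The cube therefore contributes at least $c_R\Pi$.

\emph{Outside the cube.} We show that the modulus integrates to $o(\Pi)$. Link $ij$ contributes a factor of modulus at most $\exp(-c\di{\vartheta_{ij}}^2)$. Take $C_1$ large, and let $S:=\{i:E_i\le C_1L\}$ and $k:=N-|S|$. The modulus is at most $\exp(-c\sum_iE_i)$, so the region $k>\epsilon N/2$ contributes at most
\[
e^{-cC_1LN}(C/\tau_*)^N=o(\Pi).
\]

If $k\le\epsilon N/2$, then $|u_i|\le u_0$ on $S$. When $\tau_*\ge C_2\sqrt{\log N}$ with $C_2\ge\sqrt{C_1}/u_0$, this follows from $\tau_*^2u_i^2\le C_1L$. Otherwise it follows from Lemma~\ref{lem:rigid}. In particular, $k\ge1$ outside $\mathcal U$.

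Fix such a set $S$. The factors involving an index outside $S$ have product at most $\exp(-cC_1Lk-c\tau_*^2\sum_{i\notin S}u_i^2)$ in modulus. The remaining factors form the integrand for the subnetwork on $S$, whose variances are at least $\max(cN,D_i-Ck)$. By the first part, their modulus integrates over $[-u_0,u_0]^S$ to at most $(C\sqrt N)^k\Pi$. Summing over $S$ gives
\[
\Pi\sum_{k\ge1}\big(CN^{3/2}e^{-cC_1L}/\tau_*\big)^k=o(\Pi).\qedhere
\]
\end{proof}

\begin{lemma}[Equilibria are aperiodic]\label{lem:aper}
In case (ii) of Theorem~\ref{thm:main}, after the reductions in its proof, $y$ is whp $(\alpha,\sqrt N/\tau_*)$-aperiodic under both $\cP_N'$ and $\cQ_N$.
\end{lemma}

\begin{proof}
Under both laws, $y$ lies whp in the box $\mathcal B:=\{\|y-m\|_\infty\le N^{-1/2}\log N\}$. Every point of $\mathcal B$ is $(\alpha,N^{0.31})$-aperiodic, since $N^{-1/6}-N^{-0.19}\log N\ge\alpha$. So a point of $\mathcal B$ that violates the claim belongs, for some $\Lambda=2^kN^{0.31}\le\sqrt N/\tau_*$ with $k\geq0$, to the set $\mathcal B_\Lambda$ of points of $\mathcal B$ that are $(\alpha,\Lambda)$-aperiodic but not $(\alpha,2\Lambda)$-aperiodic. There are fewer than $N$ such values of $\Lambda$.

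Tile $\R^N$ by cubes of side $\zeta:=\alpha/\Lambda\le N^{-0.51}$, and let $\mathcal B_\Lambda^+$ be the union of those that meet $\mathcal B_\Lambda$. If $x\in\mathcal B_\Lambda^+$, then $\|x-m\|_\infty\le2N^{-1/2}\log N$. Moreover, for some $\lambda\in\alpha\mathbb Z\cap[\Lambda,2\Lambda]$, at least $N/2$ coordinates satisfy $\di{\lambda x_j}\le C\alpha$. Given $\lambda$, each such coordinate is confined to a set of length at most
\[
C\alpha(N^{-1/2}\log N+1/\Lambda)\le CN^{-0.51}.
\]
Summing over $\lambda$ and over the choices of coordinates,
\begin{align*}
\mathrm{vol}(\mathcal B_\Lambda^+)&\le\frac{2\Lambda}{\alpha}\,2^N\Big(\frac{4\log N}{\sqrt N}\cdot\frac C{N^{0.51}}\Big)^{N/2}\\
&\le N^{-N/2-N/300}.
\end{align*}
The density of $\cQ_N$ is at most $(C\sqrt N)^N$, which proves the claim under $\cQ_N$.

For $\cP_N'$, we work on the event $\mathcal E\cap\{\|\xi\|\le2\sqrt N\}$. Fix one of these cubes and a point $y^*\in\mathcal B_\Lambda$ in it, and put $\tau^\circ:=N\zeta\in[\tau_*,N^{0.49}]$. If $y'$ lies in the cube, then \eqref{eq:aux} implies
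\begin{equation}\label{eq:ball}
\|Ng(y^*)-Py^*\|\le C\tau^\circ\sqrt N .
\end{equation}
The density of $Py^*+\tau^\circ\xi$ at $Ng(y^*)$ is at least $(C\tau^\circ)^{-N}$ times the probability of \eqref{eq:ball}. Since $y^*$ is deterministic and $\sqrt N/\tau^\circ\le\Lambda$, Lemma~\ref{lem:llt} applies with noise level $\tau^\circ$ and bounds this density by $(C/\sqrt N)^N$. So \eqref{eq:ball} has probability at most $(C\sqrt N)^N\zeta^N$. Summing over cubes gives $(C\sqrt N)^N\mathrm{vol}(\mathcal B_\Lambda^+)$, as before.
\end{proof}

\subsection{Omitted proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:aper}}

Let $s_{\max}:=\max\mathcal S$. For $\lambda\le1/(2s_{\max})$ we have $\di{\lambda\bar s_\eta}\ge\epsilon\lambda$, so consider larger $\lambda$. In the first case, continuity and the Riemann--Lebesgue lemma keep $|\int\ee(\lambda\bar s_\eta)|$ away from one. Thus $\int\di{\lambda\bar s_\eta}^2\ge c$, which suffices.

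In the second case, put $r_k:=s_k/s_1$. By the Borel--Cantelli lemma, almost every pair $(r_2,r_3)$ satisfies $\inf_{q\ge1}q^{0.52}\max_k\di{qr_k}>0$, where $q$ runs over the integers. Suppose that $\di{\lambda s_k}<c\lambda^{-0.52}$ for $k=1,2,3$, with $c$ small. The integer $q$ nearest to $\lambda s_1$ is then positive and $\di{qr_k}\le Cc\,q^{-0.52}$, a contradiction.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:est}}

\emph{Labels.} We have $\|\bar P\|/N\to\lambda_{\max}(\mathbb W)$ almost surely \cite[Thm.~3.1]{kg}. By contraction, $\bar s_\eta$, $\bar z_\eta$ and $\bar\beta_\eta$ are Lipschitz in $\eta$ in the uniform norm. Let $r_\eta:=\bar P\bar s_\eta(t)/N-\bar z_\eta(t)$. Hoeffding's inequality and a net of $\Xi$ give $\sup_\eta\|r_\eta\|_\infty=O_P(\sqrt{\log N/N})$, and $\E[r_{\eta,i}^4\mid t_i]\le C/N^2$. Contraction gives $\|m_\eta-\bar s_\eta(t)\|\le C\|r_\eta\|$, so
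\begin{equation}\label{eq:lab}
|a_{\eta,i}-\bar z_\eta(t_i)|\le|r_{\eta,i}|+C\|r_\eta\|/\sqrt N .
\end{equation}
Hence, whp over the labels, all games with $\eta\in\Xi$ are regular with common constants. We work on this event. Theorem~\ref{thm:main} holds along every sequence of such labels, so it applies to the joint laws of $(t,y)$.

Differentiating $m=b(\bar Pm/N)$ in $\eta$ shows that the derivative of $m_\eta$ has norm $O(\sqrt N)$. The derivative of $a_\eta$ then has bounded entries, and so do those of $m_\eta$ and $\beta_\eta$. The same argument bounds the entries of the second derivative of $m_\eta$. In particular, $|\Xi_N|\le(CN)^n$.

Since $\Xi$ is convex, the sign of $\beta_{\eta,i}$ does not depend on $\eta$. Also $v_i\asymp1/N$. The formulas for Gaussian laws therefore give
\begin{equation}\label{eq:hell}
\mathrm{KL}(q_\eta\|q_{\eta'})\asymp-\log\!\int\!\sqrt{q_\eta q_{\eta'}}\asymp\rho(\eta,\eta')^2 .
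\end{equation}
Finally, the argument for \eqref{eq:dF} gives, with $a=a_{\bar\eta}$,
\begin{equation}\label{eq:rhoF}
\rho(\bar\eta,\eta)\asymp\sqrt N\|f(t,a)\|+\|\partial_zf(t,a)\| .
\end{equation}

1) Choose $\eta^\circ\in\Xi_N$ with $\rho(\bar\eta,\eta^\circ)\le1$. By Theorem~\ref{thm:main}(i) and \eqref{eq:hell}, we may compute as if $y$ had density $q_{\eta^\circ}$. Markov's inequality for $\sqrt{q_\eta/q_{\eta^\circ}}$ gives
\begin{equation}\label{eq:mle}
\mathbb P(\hat\eta=\eta\mid t)\le\exp(-c\rho(\eta^\circ,\eta)^2).
\end{equation}
A union bound yields $\rho(\bar\eta,\hat\eta)=O_P(\sqrt{\log N})$. By \eqref{eq:lab} and the uniform law of large numbers for Lipschitz families,
\begin{equation}\label{eq:ulln}
d_1(\bar\eta,\eta)\le2\rho(\bar\eta,\eta)/\sqrt N+o_P(1)
\end{equation}
uniformly in $\eta$. So $d_1(\bar\eta,\hat\eta)\to0$ in probability, and compactness gives consistency.

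2) Put $\Delta:=\sqrt N\|\eta-\bar\eta\|$. For $k=0,1$, we have $F_k(x)=G_k(x)^\top(\eta-\bar\eta)+O(\Delta^2/N)$, where $G_k$ is bounded and does not depend on $\eta$. The empirical Gram matrix of $G_k$ converges to the population one and almost surely vanishes on its kernel. So the two are whp within a factor of two of each other. Moreover,
\[
\|\partial_z^kf(t,a)-F_k(t)\|\le C\|\eta-\bar\eta\|\,\|a-\bar z_{\bar\eta}(t)\|,
\]
and the last norm is $O_P(1)$ by \eqref{eq:lab}. From \eqref{eq:dF} and \eqref{eq:rhoF} we obtain, uniformly in $\eta$,
\begin{align}
d_N(\bar\eta,\eta)&\le C\rho(\bar\eta,\eta)+O_P(\Delta)+C\Delta^2,\label{eq:A}\\
\sqrt Nd_1(\bar\eta,\eta)&\le C\rho(\bar\eta,\eta)+\frac{O_P(\Delta)+C\Delta^2}{\sqrt N}.\label{eq:B}
\end{align}
Use \eqref{eq:new} with \eqref{eq:B} on a small fixed ball around $\bar\eta$, and with \eqref{eq:ulln} outside it. This shows that whp $\Delta\le C\rho(\bar\eta,\eta)$ on all of $\Xi$.

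For $R\ge1$, the set $\{\rho(\bar\eta,\cdot)\le R\}$ is therefore covered by $O(R^n)$ cubes of side $c/\sqrt N$. For small $c$, the derivative bounds show that on each cube $\Phi$ is within $1/4$ of an affine map of $\eta$. So each cube contains $O(R^n)$ points of $\Xi_N$ from this set. Summing \eqref{eq:mle} over shells gives $\rho(\bar\eta,\hat\eta)=O_P(1)$. Then $\Delta=O_P(1)$ at $\hat\eta$, and \eqref{eq:A} concludes.

3) Take $\eta=\eta_N$. By \eqref{eq:dF}, $\|F_0\|_{L^2}=O(1/N)$ and $\|F_1\|_{L^2}=O(N^{-1/2})$. With $x_i:=a_i-\bar z_{\bar\eta}(t_i)$,
\begin{align*}
|f(t_i,a_i)|&\le|F_0(t_i)|+|F_1(t_i)x_i|+Cx_i^2,\\
|\partial_zf(t_i,a_i)|&\le|F_1(t_i)|+C|x_i| .
\end{align*}
By \eqref{eq:lab}, the conditional moment bound on $r_{\bar\eta}$ and Markov's inequality, \eqref{eq:rhoF} gives $\rho(\bar\eta,\eta_N)=O_P(1)$. The two Gaussian laws are thus mutually contiguous by \eqref{eq:hell}, and it remains to apply Theorem~\ref{thm:main} at both parameters.

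Only the aperiodic case needs checking. Apply Hoeffding's inequality on a $1/N$-grid of $[\epsilon/8,N^{0.31}]$. Whp, for every $\lambda$ in this interval, at least $cN$ indices satisfy $\di{\lambda\bar s_{\bar\eta}(t_j)}\ge cN^{-0.1612}$. Both $m_{\bar\eta}$ and $m_{\eta_N}$ are whp within $N^{-1/2}\log N$ of $\bar s_{\bar\eta}(t)$ in every coordinate. Both are therefore $(N^{-1/6},N^{0.31})$-aperiodic, if $\epsilon$ is small.\hfill$\square$

\medskip\noindent\textbf{Proofs of Propositions~\ref{prop:poly} and~\ref{prop:het}}

In both games $F_0$ and $F_1$ are linear in $\eta-\bar\eta$. By Section~\ref{sec:problem}, \eqref{eq:old} holds exactly when $F_0=0$ forces $\eta=\bar\eta$, and \eqref{eq:new} holds exactly when $F_0=F_1=0$ does.

In Proposition~\ref{prop:poly}, $f$ is a polynomial of degree less than $n$. The equation $F_0=0$ prescribes $q$ roots, and $F_0=F_1=0$ prescribes $q$ double roots. A nonzero solution exists if and only if $q<n$ and $2q<n$, respectively.

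In Proposition~\ref{prop:het}, $F_1=0$ determines the slopes, and $F_0=0$ then determines the intercepts. For a block model, $\bar z_{\bar\eta}$ is constant on each community, so $F_0=0$ imposes only $K$ equations on $2K$ unknowns.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:er}}

We drop the bar on $\bar\eta$, put $w:=p(1-p)$, and write $m$ and $a$ for the common values of the $m_i$ and $a_i$. Note that $\eta_1=m(1-p\eta_2)+O(1/N)$. Set
\[
\omega_0:=\frac N{\eta_2m},\quad x:=\frac{\eta_2m}{\sqrt N}A\one,\quad r:=\frac{\eta_2}NA^2\one+\omega_0\sigma\xi .
\]

1) Whp, the equilibrium equation reads
\[
\omega_0s=\omega_0\eta_1\one+P\one+P(s-m\one)/m .
\]
Insert $P=A+p\one\one^\top-pI$ in the last term, and use \eqref{eq:lin} and $\|A\|=O_P(\sqrt N)$. For a random scalar $\Theta$, we get
\begin{equation}\label{eq:comb}
\omega_0y=\Theta\one+P\one+r+\varepsilon,\quad\sqrt N(y-m\one)=x+\varepsilon',
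\end{equation}
with $\|\varepsilon\|+\|\varepsilon'\|=O_P(1)$. The vector $P\one$ has integer entries. Hence $N^{-1}|\sum_i\ee((\omega_0+h\sqrt N)y_i)|=|H(h)|$, where
\[
H(h):=N^{-1}\textstyle\sum_i\ee\big(r_i+\varepsilon_i+h(x_i+\varepsilon_i')\big).
\]
Let $H_0$ be the same average without $\varepsilon$ and $\varepsilon'$, and let
\[
H_*(h):=\ee(\eta_2w)\,e^{-2\pi^2(\eta_2^2w^2+\omega_0^2\sigma^2+h^2\eta_2^2m^2w)} .
\]
We claim that, for $k=0,1,2$,
\begin{equation}\label{eq:H}
\E|H_0^{(k)}(h)-H_*^{(k)}(h)|^2\le C(1+|h|)^6/N .
\end{equation}

For the mean, condition on the links not incident to $i$, and put $G_j:=\sum_{l\ne i}A_{jl}$ for $j\ne i$. Then
\[
(A^2\one)_i/N=\textstyle\sum_jA_{ij}G_j/N+\sum_jA_{ij}^2/N .
\]
The last sum is $w+O(N^{-1/2})$ in $L^2$. In the pair $(x_i,\eta_2\sum_jA_{ij}G_j/N)$, replace the $A_{ij}$ one at a time by Gaussians of variance $w$. By Lindeberg's argument, this changes $\E[x_i^k\ee(r_i+hx_i)]$ by $O((1+|h|)^3N^{-1/2})$. In $L^2$ we have $\sum_jG_j^2/N^2=w+O(N^{-1/2})$ and $\sum_jG_j=O(N)$. So the conditional covariance of the pair is $\diag(\eta_2^2m^2w,\eta_2^2w^2)+O(N^{-1/2})$. This gives the required bound on the bias.

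For the variance, view $F:=H_0^{(k)}(h)$ as a smooth function of the link variables. The Jacobian of $(x,r)$ with respect to them has norm at most $C(1+\|A\|/\sqrt N)$, so $\E\|\nabla F\|^2\le C(1+|h|)^4/N$. The derivative $\partial$ in a single link satisfies $\|\partial x\|^2+\|\partial r\|^2+\|\partial^2r\|_1\le C(1+\|x\|_\infty^2)/N$, so
\[
|\partial^2F|\le C(1+|h|)^2(1+\|x\|_\infty)^4/N^2 .
\]
Resampling that link changes $F$ by at most $|\partial F|+\sup|\partial^2F|$, and resampling $\xi_i$ changes it by at most $C|x_i|^k/N$. The Efron--Stein inequality completes the proof of \eqref{eq:H}.

By the Cauchy--Schwarz inequality, $|H-H_0|\le(1+|h|)\,O_P(N^{-1/2})$, and the first two derivatives of $H-H_0$ at zero are $O_P(N^{-1/2})$. Also $\sup|H'''|=O_P(1)$. Integrating \eqref{eq:H} for $k=0,1$ shows that $H-H_*\to0$ in probability, uniformly on $|h|\le2\log N$.

We have $y_{\rm av}=m+O_P(1/N)$ by Lemma~\ref{lem:fluct}, and $\|x\|^2/N=\eta_2^2m^2w+O_P(N^{-1/2})$. So $\tilde\omega=\omega_0+O_P(\sqrt N)$. Since $\omega_0\sigma=O(1)$, $|H_*|$ is a Gaussian curve centered at zero, with height and width of order one. It follows that $\check h:=(\check\omega-\omega_0)/\sqrt N\to0$ in probability. Now $(|H|^2)'(0)=O_P(N^{-1/2})$, while whp $(|H|^2)''\le-c$ between $0$ and $\check h$. The first order condition gives $\check h=O_P(N^{-1/2})$. Thus $\check\omega=\omega_0+O_P(1)$, and part 1 follows.

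2) Let $\eta_N:=(\eta_1-a/N,\eta_2+1/N)$, which changes the best response by $(z-a)/N$. By contraction and Lemma~\ref{lem:fluct}, the two equilibria on the same network satisfy $\|s'-s\|\le C\|Ps/N-a\one\|/N=O_P(1/N)$. Given $P$, both KL divergences equal $\|s'-s\|^2/(2\sigma^2)=O_P(1)$.

3) The first identity in \eqref{eq:comb}, and \eqref{eq:H} with $k=h=0$, hold for every $\sigma$. For $c$ small, they give $N^{-1}|\sum_i\ee(\omega_0y_i)|\ge N^{-1/4}$ whp under $\cP_N$. Under $\cQ_N$ the summands are independent with exponentially small means, so the same statistic is $O_P(N^{-1/2})$.\hfill$\square$

\end{document}
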